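# Byzantine-Resilient Decentralized Learning beyond the Spectral Gap: Near-Linear Transient Time under Arbitrary Attacker Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Cao and Song (2026) proved that Byzantine-resilient Exact Diffusion with momentum has transient time $\mathcal O(n^2/p+n/p^2+\delta^2n^3/p^4)$ on non-convex problems. Here $n$ is the number of clients, $p$ the spectral gap and $\delta$ the Byzantine fraction. Their proof needs few attackers in *every* neighborhood, and its asymptotic error is at least of order $\delta\zeta^2/p$, where $\zeta^2$ measures heterogeneity. We propose *Coded Clipped Dual Ascent* (`CCDA`), which needs only a bound on the *total* fraction of attackers. For $\delta\lesssim p$, it has transient time $\tilde{\mathcal O}(n/p)$ and asymptotic error $\mathcal O(\delta\zeta^2/p)$. Tuned to the conductance $h$ instead, it tolerates $\delta\lesssim h$, with transient time $\tilde{\mathcal O}(n/h^2)$ and error $\mathcal O(\delta\zeta^2/h)$. On $k$-rings this gives transient time $\tilde{\mathcal O}(n/p)$ together with error $\mathcal O(\delta\zeta^2/\sqrt p)$. The guarantees cover all but an $\mathcal O(\delta/p)$, respectively $\mathcal O(\delta/h)$, fraction of the honest clients. A lower bound shows that this fraction and the asymptotic error are both optimal in the worst case.

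## 1. Introduction

When data cannot leave the clients that hold them, a model can be trained by exchanging vectors along the edges of a network. If up to $\delta n$ of the $n$ clients are Byzantine, the set $\mathcal H$ of the $n_h$ honest clients aims to solve

$$
\min_{x\in\mathbb R^d} f(x):=\frac1{n_h}\sum_{i\in\mathcal H}f_i(x).
$$

The usual defense replaces each neighborhood average by a robust aggregator with robustness coefficient $\kappa$. Li, Cao and Song (2026) combine such aggregators with Exact Diffusion, and stop attack errors from accumulating by multiplying the dual variable by a factor $q<1$. Their Theorems 1 and 2 analyze the resulting methods, `BRED` and `BRED-M`.

Three limitations remain. The transient time is at least quadratic in $n$. The proofs require $\kappa\lesssim p$ at every honest client, so one attacker in a small neighborhood voids the guarantee. Finally, the proofs require $(1-q)^2\lesssim p$, so the asymptotic error grows at least like $1/p$ (Remark 1).

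*Table 1.* Guarantees up to constants. The first two rows take $\kappa=\mathcal O(\delta)$ and need $(1-q)^2<4p$. The last three rows exclude a small fraction of honest clients (Theorem 1). The conductance satisfies $p/2\le h\le\sqrt{2p}$.

| Method | Condition on attackers | Asymptotic error | Transient time |
|---|---|---|---|
| `BRED` | $\kappa\lesssim p$ in every neighborhood | $\frac{\kappa(\sigma^2+\zeta^2)}{(1-q)^2}$ | $\frac{n_h^3}{p^2}+\frac{\delta^2n_h^3}{p^6}$ |
| `BRED-M` | $\kappa\lesssim p$ in every neighborhood | $\frac{\kappa\zeta^2}{(1-q)^2}$ | $\frac{n_h^2}{p}+\frac{n_h}{p^2}+\frac{\delta^2n_h^3}{p^4}$ |
| `CCDA`, tuned to $p$ | $\delta\lesssim p$, any placement | $\delta\zeta^2/p$ | $\tilde{\mathcal O}(n_h/p)$ |
| `CCDA`, tuned to $h$ | $\delta\lesssim h$, any placement | $\delta\zeta^2/h$ | $\tilde{\mathcal O}(n_h/h^2)$ |
| `CCDA` on $k$-rings | $\delta\lesssim\sqrt p$, any placement | $\delta\zeta^2/\sqrt p$ | $\tilde{\mathcal O}(n_h/p)$ |

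**Key results.** We keep one dual variable per edge and *clip* it instead of scaling it. This bounds the total influence of the attackers wherever they sit, provided that all honest values lie in a commonly known ball. A client surrounded by attackers cannot know where that ball is. We therefore encode models as unit vectors, which every honest client can relay correctly, and refine the encoding over geometrically decreasing scales.

The contributions are the following.

- **Near-linear transient time.** `CCDA` has linear speedup, an asymptotic error free of $\sigma^2$, and transient time $\tilde{\mathcal O}(n_h/p)$ with no Byzantine term.
- **Tolerance and error beyond the spectral gap.** Both can be governed by the conductance, which may be as large as order $\sqrt p$.
- **Arbitrary placement.** No neighborhood condition is needed. When such a condition does hold, the guarantee extends to every honest client.
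- **Matching lower bounds.** The asymptotic error and the number of excluded clients are optimal up to absolute constants, as functions of $p$ or of $h$.

### 1.1. Related Work

**Byzantine-resilient decentralized learning.** He et al. (2022), Wu et al. (2023) and Gaucher et al. (2025) bound the Byzantine weight in every neighborhood. Gaucher et al. tolerate a local weight $\delta_{\rm loc}\lesssim p$. Their averaging takes $\tilde{\mathcal O}(1/p)$ rounds and has squared bias $\mathcal O(\delta_{\rm loc}/p^2)$ times the input variance. They name the relaxation of the neighborhood condition as an open direction. With a server, the optimal error is $\Theta(\delta\zeta^2)$ (Karimireddy et al., 2022; Allouah et al., 2023).

**Almost-everywhere agreement.** Dwork et al. (1988) introduced the idea of giving up a few honest nodes. Upfal (1992) and Bafna and Minzer (2025) tolerate linearly many faults on particular known networks. Augustine et al. (2024) tolerate $o(n/\log n)$ faults on expanders with only local knowledge. These works concern exact transmission or agreement, whereas we need approximate averages with sharp bias.

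**Techniques we build on.** Our inner iteration is that of Chambolle and Pock (2011), applied to a total-variation penalty. Ben-Ameur et al. (2016) and Peng et al. (2021) used this penalty for robustness. The code combines random Fourier features (Rahimi & Recht, 2007) with $\ell_1$ decoding on almost Euclidean subspaces (Kashin, 1977; Candès et al., 2005; Guruswami et al., 2008). Periodic encodings of models appear in Lu and De Sa (2020). Our pull step is a form of centered clipping (Karimireddy et al., 2021). Pairing minibatches with repeated communication follows Lu and De Sa (2021) and Yuan et al. (2022).

**Notations.** We write $\operatorname{avg}$, or a bar, for the average over $\mathcal H$. The map $\operatorname{clip}_R$ is the projection onto the Euclidean ball of radius $R$ about the origin. The function $\omega(v):=\min\{1,\|v\|\}$ is subadditive. The symbols $\lesssim$ and $\mathcal O$ hide absolute constants, and $\tilde{\mathcal O}$ also hides logarithms.

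## 2. Preliminaries

**Problem statement.** The $n\ge2$ clients are linked by symmetric weights $w_{ij}\ge0$ with $\sum_jw_{ij}=1$. Each client knows only its own row. An unknown fixed set $\mathcal B$ of at most $\delta n$ clients is Byzantine. In one *round*, an honest client may draw one stochastic gradient and broadcast one vector of $\mathbb R^d$ to its neighbors. Attackers know everything except future samples, and may send different vectors to different neighbors. All clients start at $x^0=0$.

**Network connectivity.** Fix a set $\mathcal U$ with $\mathcal H\subseteq\mathcal U\subseteq[n]$. The choice $\mathcal U=\mathcal H$ is the setting of Li, Cao and Song. The choice $\mathcal U=[n]$ gives a condition that does not depend on the placement at all.

Let $\mathcal L$ be the Laplacian of the weighted graph induced on $\mathcal U$, so that $0\preceq\mathcal L\preceq2I$. The set $\mathcal U$ has *gap* $p\in(0,1]$ if the second smallest eigenvalue of $\mathcal L$ is at least $p$. It has *conductance* $h$ if $w(S,\mathcal U\setminus S)\ge h|S|$ for all $S\subset\mathcal U$ with $|S|\le|\mathcal U|/2$.

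A *flow* is a family of vectors $y_{ij}=-y_{ji}$ with $i,j\in\mathcal U$. We put $(\operatorname{div}y)_i=\sum_{j\in\mathcal U}w_{ij}y_{ij}$ and $\|y\|^2=\sum_{\{i,j\}}w_{ij}\|y_{ij}\|^2$. For vectors indexed by clients, $\|v\|^2=\sum_i\|v_i\|^2$.

**Assumption 1** (Routability). *There are $\rho,\ell\ge1$ with the following property. For every $\mu\in(0,1]$ and all Euclidean vectors $(v_i)_{i\in\mathcal U}$ with $\sum_iv_i=0$ and $\|v_i\|\le1$, some flow satisfies*

$$
\max_{i,j}\|y_{ij}\|\le\rho/\mu,\qquad\|y\|\le\ell\|v\|,\qquad\|v-\operatorname{div}y\|\le\mu\|v\|.
$$

The parameter $\rho$ will control robustness, and $\ell$ will control speed. Every connected network satisfies this assumption.

**Proposition 1.**

1. *If $\mathcal U$ has gap $p$, Assumption 1 holds with $\rho=2/p$ and $\ell=1/\sqrt p$.*
2. *If $\mathcal U$ has conductance $h$, it holds with $\rho=\ell=182/h$.*
3. *The $k$-ring with $2k<n$ and uniform weights has conductance at least $k/(8n)\ge\sqrt p/36$.*

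## 3. Methodology

### 3.1. Clipped Dual Ascent

Suppose that each honest client holds a vector $a_i$ in the unit ball. The routine $\mathrm{Mix}$ starts from $u_i^0=a_i$ and $y_{ij}^0=0$. It runs $J=\lceil6\ell/\mu^2\rceil$ iterations of

$$
\begin{aligned}
u_i^{t+1}&=\operatorname{clip}_2\Big(\frac{\ell u_i^t+a_i-\sum_jw_{ij}y_{ij}^t}{\ell+1}\Big),\qquad \tilde u_i^t=2u_i^{t+1}-u_i^t,\\
y_{ij}^{t+1}&=\operatorname{clip}_{2\rho/\mu}\Big(y_{ij}^t+\frac\ell2\big(\tilde u_i^t-\tilde u_{j\to i}^t\big)\Big),
\end{aligned}\tag{1}
$$

and returns $\mathrm{Mix}(a)_i=\frac1J\sum_{t=1}^Ju_i^t$. Client $i$ broadcasts $\tilde u_i^t$, and $\tilde u^t_{j\to i}$ is what it receives from $j$. A missing message is read as zero. The number $\mu$ is a small absolute constant.

### 3.2. Coded Synchronization

Appendix A.2 constructs a public map $\phi$ from $\mathbb R^d$ to a unit sphere, together with a decoder $\mathrm{Dec}$. Given arbitrary vectors $z_i\in\mathbb R^d$ and a scale $R>0$, the clients compute

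$$
\begin{aligned}
m_i&=R\cdot\mathrm{Dec}\big(\mathrm{Mix}(\phi(z/R))_i\big),\\
\mathrm{Sync}_R(z)_i&=m_i+R\cdot\mathrm{Mix}\big(\operatorname{clip}_1((z-m)/R)\big)_i .
\end{aligned}\tag{2}
$$

Here $\phi$ and $\operatorname{clip}_1$ act client by client. The first line gives most clients nearly the same reference point, even if their own $z_i$ was far away. The second line corrects the shift of the mean caused by decoding.

### 3.3. The CCDA Algorithm

The algorithm uses the constants $L,\Delta,\sigma,\zeta$ of Section 4.1, and absolute constants $\mu,\gamma,\theta_0,C_3$ fixed in Appendix B.1. For a budget of $K$ rounds, set

$$
\theta=\max\Big\{\rho\delta,\frac{\theta_0}{n+K\zeta^2/(L\Delta)}\Big\},\quad
B=1+\Big\lfloor\sqrt{\frac{(\theta+1/n)K\sigma^2}{L\Delta}}\Big\rfloor,\quad
s^2=\zeta^2+\frac{\sigma^2}B+\frac{L\Delta}K,
$$

$$
\eta=\frac1{784C_3^2L},\qquad G=\frac{\eta s}{\sqrt\theta},\qquad\Gamma=\frac{4K^2s}{\sqrt\theta}.
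$$

The scales are $R_k=2^{k_*-k}G$ for $0\le k\le N$, where

$$
k_*=\lceil\log_2(32C_3K^3/\gamma)\rceil,\qquad N=k_*+\lceil\log_2(n/\theta)\rceil .
$$

The finest scale is $r:=R_N\le\theta G/n$. The code has range $D=2^{N+2}$ and precision $\theta$. Let $N_c$ be the number of rounds used by steps 3–5 below, and let $T=\lceil K/(B+N_c)\rceil$.

**Algorithm 1** (`CCDA`). For $t=0,\dots,T-2$, each honest client $i$ does the following.

1. Average $B$ fresh stochastic gradients at $x_i^t$ to obtain $g_i$.
2. Set $a_i=x_i^t-\eta\operatorname{clip}_\Gamma(g_i)$ and $z_i^0=a_i$.
3. For $k=0,\dots,N-1$, perform steps 4 and 5.
4. If $k\le k_*$, set $\tilde z_i^k=z_i^k+\operatorname{clip}_{\mu R_k/2}(a_i-z_i^k)$. Otherwise set $\tilde z_i^k=z_i^k$.
5. Set $z_i^{k+1}=\mathrm{Sync}_{R_k}(\tilde z^k)_i$.
6. Set $x_i^{t+1}=z_i^N$.

**Description of CCDA.** *(i) Local step (steps 1–2):* each client takes a minibatch gradient step. *(ii) Coarse scales ($k\le k_*$):* the clients locate the bulk of the $a_i$, and the pull in step 4 undoes the drift caused by the attackers. *(iii) Fine scales ($k>k_*$):* the clients contract to a common point, and the drift shrinks geometrically with the scale. Coded messages are split into $d$-dimensional pieces, and each piece is charged one round.

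## 4. Theoretical Analysis

### 4.1. Assumptions

**Assumption 2** (Smoothness). *Each $f_i$, $i\in\mathcal H$, has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$, with $L,\Delta>0$.*

**Assumption 3** (Bounded variance). *Given the past, fresh stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.*

**Assumption 4** (Bounded dissimilarity). *For all $x$, $\operatorname{avg}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.*

Li, Cao and Song also bound the dissimilarity inside each neighborhood. We do not need this.

### 4.2. Convergence Results

Let $\Lambda=\log\big(2ndK(1+\zeta^2/(L\Delta))\big)$.

**Theorem 1** (Convergence of CCDA). *There are absolute constants $\theta_0,C>0$, with $C\theta_0<1/2$, for which the following holds. Suppose Assumptions 1–4 hold and $\rho\delta\le\theta_0$. Then `CCDA` uses at most $K$ rounds. Under every attack, there are random sets $\mathcal G_t\subseteq\mathcal H$, always satisfying $|\mathcal H\setminus\mathcal G_t|\le C\rho\delta n_h$, such that*

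$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\max_{i\in\mathcal G_t}\|\nabla f(x_i^t)\|^2\le\varepsilon_K,
$$

*where*

$$
\varepsilon_K=\underbrace{\mathcal O\Big(\sqrt{\frac{L\Delta\sigma^2}{n_hK}}\Big)}_{\text{dominant term}}
+\underbrace{\mathcal O\Big(\frac{L\Delta\,\ell\Lambda^2}K\Big)}_{\text{topology term}}
+\underbrace{\mathcal O\Big(\sqrt{\frac{\rho\delta L\Delta\sigma^2}K}\Big)}_{\text{Byzantine term}}
+\underbrace{\mathcal O(\rho\delta\zeta^2)}_{\text{asymptotic error}} .
$$

*Moreover, $\|x_i^t-x_j^t\|^2\le\varepsilon_K/(nL)^2$ for all $i,j\in\mathcal G_t$.*

**Corollary 1** (Transient time of CCDA). *Under the conditions of Theorem 1, treat $L,\Delta,\sigma,\zeta$ as positive constants. Then $\varepsilon_K=\mathcal O(1/\sqrt{n_hK}+\rho\delta\zeta^2)$ after a transient time $\tau=\tilde{\mathcal O}(n_h\ell^2)$. In particular, the last three rows of Table 1 hold.*

**Remark 1** (Comparison with BRED). Theorems 1 and 2 of Li, Cao and Song rely on two conditions that appear only in their appendix. The proof of their Lemma 2 uses $q>(1-\sqrt p)/(1+\sqrt p)$. Their (142) and (258) imply $\kappa\le(1-\sqrt{q(1-p)})^2/140$. Together these give

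$$
(1-q)^2<4p\qquad\text{and}\qquad\kappa<p/140 .
$$

Their error term $\kappa\zeta^2/(1-q)^2$ therefore exceeds $\kappa\zeta^2/(4p)$. With uniform weights, one attacker among $k$ neighbors forces $\kappa\ge1/(k-1)$ (Allouah et al., 2023). So their analysis needs every client adjacent to an attacker to have more than $140/p$ neighbors. Theorem 1 has no degree requirement.

**Remark 2** (Rate). With the spectral tuning, the first two terms of $\varepsilon_K$ equal the optimal attack-free rate of Lu and De Sa (2021) and Yuan et al. (2022), up to $\Lambda^2$. Their lower bounds do not impose Assumption 4, so this is a benchmark and not a lower bound for our class.

When every neighborhood has few attackers, no honest client is lost.

**Corollary 2** (All honest clients). *In addition to the conditions of Theorem 1, suppose that $\mathcal H$ has gap $p$, and that $\sum_{j\in\mathcal B}w_{ij}\le c'p$ for every $i\in\mathcal H$, where $c'>0$ is a small absolute constant. Draw a common index $t$ uniformly after the run. Then $\mathcal O(\Lambda^2/p)$ further rounds turn the models $x_i^t$ into outputs with $\mathbb E\max_{i\in\mathcal H}\|\nabla f(\hat x_i)\|^2=\mathcal O(\varepsilon_K)$.*

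### 4.3. The Necessity of the Asymptotic Error and of the Exceptions

For outputs $\hat x_i$, let $\mathrm{err}_m$ be the largest value of $\|\nabla f(\hat x_i)\|^2$ that remains after the $\lfloor m\rfloor$ worst honest clients are discarded.

**Theorem 2** (Lower bound). *Let $0<\delta\le p\le1/12$ with $\delta n$ an integer, and let $L\Delta\ge\zeta^2$. There is a network on which every algorithm has both of the following, even with exact gradients, known topology and unlimited communication:*

1. *an instance with $\mathbb E\,\mathrm{err}_{n/3}\ge\delta\zeta^2/(24p)$;*
2. *for each $m<\delta n/(48p)$, an instance with $\mathbb E\,\mathrm{err}_m\ge3\zeta^2/4$.*

*In these instances, both $[n]$ and $\mathcal H$ have gap $p$, and hence conductance $p/2$.*

**Remark 3.** Part 1 matches the asymptotic error of Theorem 1 under either tuning. Part 2 shows that order $\delta n/p$ clients must be excluded to obtain an error below a constant times $\zeta^2$. Both are worst-case statements over networks.

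## 5. Conclusion

Clipped dual ascent on coded models gives a transient time nearly linear in the number of clients, under arbitrary attacker placement. It also replaces the spectral gap by the conductance in the tolerance and the asymptotic error.

The result is theoretical, and we report no experiments. The constants are large, the clients need bounds on the problem parameters, and decoding takes polynomial time but costs much more than a gradient step. We do not know whether the Byzantine term or the factor $\Lambda^2$ in Theorem 1 can be removed.

## Organization

Appendix A proves Proposition 1 and constructs the code. Appendix B proves Theorem 1 and Corollary 1. Appendix C proves Corollary 2 and Theorem 2.

## A. Preliminaries

### A.1. Proof of Proposition 1

**Part 1.** Let $u=(\mu pI+\mathcal L)^{-1}v$ and $y_{ij}=u_i-u_j$. The matrix $\mu p(\mu pI+\mathcal L)^{-1}$ is stochastic, so $\|y_{ij}\|\le2/(\mu p)$. Since $v$ sums to zero, $\|y\|^2=\langle u,\mathcal Lu\rangle\le\|v\|^2/p$ and $\|v-\operatorname{div}y\|=\mu p\|u\|\le\mu\|v\|$.

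**Part 2.** Let $\Phi(t)=t^2/2$ on $[0,1]$ and $\Phi(t)=t-1/2$ for $t>1$. This function is convex and satisfies

$$
ab\le a^2/2+\Phi(b)\quad(0\le a\le1),\qquad a\Phi(b)\le\Phi(ab)\le a^2\Phi(b)\quad(a\ge1).\tag{3}
$$

We first prove a Poincaré inequality for $\Phi$, by the argument of Bobkov and Houdré (1997). Let $(u_i)_{i\in\mathcal U}$ be real, with sum zero and median $m$. Put $H_i=\operatorname{sign}(u_i-m)\Phi(|u_i-m|)$. Integrating the definition of conductance over level sets gives

$$
h\sum_i|H_i|\le\sum_{\{i,j\}}w_{ij}|H_i-H_j|.
$$

We have $|H_i-H_j|\le a|u_i-u_j|$ with $a=\max\{\omega(u_i-m),\omega(u_j-m)\}$, and $a^2/2\le|H_i|+|H_j|$. By (3),

$$
|H_i-H_j|\le\frac h2\Big(|H_i|+|H_j|+\Phi(2|u_i-u_j|/h)\Big).
$$

Row sums are at most one, so $\sum_i|H_i|\le4\sum_{\{i,j\}}w_{ij}\Phi(|u_i-u_j|/h)$. Next, $\Phi(|u_i|)\le2|H_i|+2\Phi(|m|)$, and Jensen's inequality gives $|\mathcal U|\Phi(|m|)\le\sum_i|H_i|$. Hence

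$$
\sum_i\Phi(|u_i|)\le16\sum_{\{i,j\}}w_{ij}\Phi(|u_i-u_j|/h).
$$

For vectors $u_i$ with sum zero, apply this to $\langle g,u_i\rangle$, where $g$ is a standard Gaussian vector. For a standard normal $Z$, Jensen's inequality and (3) give $\frac12\Phi(t)\le\mathbb E\Phi(|Z|t)\le2\Phi(t)$. With $A=128/h$, we obtain

$$
2\sum_i\Phi(\|u_i\|)\le\Psi(u):=\sum_{\{i,j\}}w_{ij}\Phi(A\|u_i-u_j\|).
$$

By (3), $\Psi(u)-\langle v,u\rangle\ge\frac12\Psi(u)-\frac12\|v\|^2$ whenever $u$ sums to zero. The left side is translation invariant and coercive on this subspace, so it has a global minimizer $u$. Its minimum is at most zero, so $\Psi(u)\le\|v\|^2$.

The first-order condition reads $\operatorname{div}y=v$, where $y_{ij}=A\operatorname{clip}_1(A(u_i-u_j))$. Finally, $\|y_{ij}\|\le A$ and $\|y\|^2\le2A^2\Psi(u)\le2A^2\|v\|^2$.

**Part 3.** Let $|S|\le n/2$ and $E(a)=|\{i\in S:i+a\notin S\}|$. The function $E$ is even and subadditive, and $w(S,S^c)$ is its average over $|a|\le k$. For $0\le a\le k$, averaging $E(a)\le E(b)+E(a-b)$ over $0\le b\le k$ gives $E(a)\le4w(S,S^c)$.

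Every offset is a sum of at most $n/k$ offsets from $[-k,k]$. The average of $E$ over all offsets is at least $|S|/2$. Thus $w(S,S^c)\ge k|S|/(8n)$. The first Fourier mode shows that $p\le2\pi^2k^2/n^2$. $\square$

### A.2. The Code

We use Kashin's theorem (1977) in the following form. There is an absolute constant $c_K\in(0,1]$ such that, for every $d$, some $b_1,\dots,b_{2d}\in\mathbb R^d$ satisfy

$$
\frac1{2d}\sum_j\langle b_j,x\rangle^2=\|x\|^2,\qquad\frac1{2d}\sum_j|\langle b_j,x\rangle|\ge c_K\|x\|\qquad\text{for all }x.\tag{4}
$$

**Lemma 1** (Code). *Let $D\ge2$ and $\theta\in(0,1]$. There are a smooth map $\phi$ from $\mathbb R^d$ to the unit sphere in dimension $\mathcal O(d\log(dD))$, a norm $\|\cdot\|_\diamond\le\|\cdot\|$, and a map $\mathrm{Dec}$ with the following properties, where $C_0=320/c_K^2$.*

- *(a) $\|\phi(x)-\phi(x')\|\le2\omega(x-x')$ for all $x,x'$.*
- *(b) $\|\phi(x')-\phi(x)-\phi'(x)(x'-x)\|_\diamond\le2\|x'-x\|^2$ for all $x,x'$.*
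- *(c) $\omega(\mathrm{Dec}(u)-x)\le C_0(\|u-\phi(x)\|_\diamond+\theta)$ for all $u$ and all $\|x\|\le D$.*

*Proof.* **Scalar code.** Let $S=\sqrt{2d}\,D$ and $\psi(t)=N_f^{-1/2}(e^{\mathrm i\alpha_lt})_{l\le N_f}$, with frequencies $\alpha_l\in[1,2]$. Then $\|\psi'\|\le2$ and $\|\psi''\|\le4$. Also $\|\psi(t)-\psi(t')\|^2=2H(t-t')$, where $H(t)=N_f^{-1}\sum_l(1-\cos\alpha_lt)$.

For $|t|\le1$, we have $H(t)\ge2t^2/\pi^2$. For $|t|\ge1$, draw the $\alpha_l$ independently and uniformly. Then $\mathbb EH(t)\ge1-2\sin\frac12>0.04$, and Hoeffding's inequality gives $\Pr[H(t)<0.02]\le e^{-N_f/5000}$.

The function $H$ is 2-Lipschitz. By a union bound over a grid of spacing $1/200$, some choice with $N_f=\mathcal O(\log S)$ has $H\ge0.01$ on $[1,2S]$. Fix this choice. Then

$$
\omega(t-t')\le10\|\psi(t)-\psi(t')\|\qquad(|t|,|t'|\le S).\tag{5}
$$

**Vector code.** Put $\phi(x)=(2d)^{-1/2}(\psi(\langle b_j,x\rangle))_{j\le2d}$. For $u=(2d)^{-1/2}(u_j)_j$, put $\|u\|_\diamond=\frac1{2d}\sum_j\|u_j\|$. Properties (a) and (b) follow from (4) and the bounds on $\psi'$ and $\psi''$.

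**Decoder.** Let $\hat t_j$ minimize $\|u_j-\psi(t)\|$ over a $\theta$-grid of $[-S,S]$. Let $\mathrm{Dec}(u)$ minimize $\sum_j|\hat t_j-\langle b_j,\cdot\rangle|$, which is a linear program. Ties are broken by a fixed rule.

Put $e_j=\hat t_j-\langle b_j,x\rangle$. By (4), $|\langle b_j,x\rangle|\le S$, so (5) gives

$$
\xi:=\frac1{2d}\sum_j\omega(e_j)\le20(\|u-\phi(x)\|_\diamond+\theta).
$$

If $\xi>c_K^2/16$, then (c) is trivial. Otherwise, let $I=\{j:|e_j|>1\}$ and $z=\mathrm{Dec}(u)-x$. Since $|I|\le2d\xi$, Cauchy–Schwarz gives $\frac1{2d}\sum_{j\in I}|\langle b_j,z\rangle|\le\frac{c_K}4\|z\|$. Optimality gives $\sum_j|e_j-\langle b_j,z\rangle|\le\sum_j|e_j|$, and therefore

$$
\sum_j|\langle b_j,z\rangle|-2\sum_{j\in I}|\langle b_j,z\rangle|\le2\sum_{j\notin I}|e_j|.
$$

With (4), this yields $\|z\|\le4\xi/c_K$, which proves (c). $\square$

## B. Convergence Analysis: Proof of Theorem 1 and Corollary 1

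### B.1. Proof Outline

We measure the spread and the offset of honest vectors $z$ about a point $c$ by

$$
V_R(z;c)=\operatorname{avg}\,\omega\big((z_i-c)/R\big)^2,\qquad M_R(z;c)=\operatorname{avg}\,\operatorname{clip}_R(z_i-c).
$$

The next three lemmas are deterministic and hold under every attack. They assume Assumption 1, $\delta\le1/2$ and $\rho\delta\le\theta\le\mu\le1$.

**Mixing error.** The attackers enter only through their total weight.

**Lemma 2.** *Let $\|a_i\|\le1$ and $\hat a=\mathrm{Mix}(a)$. Then both $\operatorname{avg}\|\hat a_i-\bar a\|^2$ and $\|\operatorname{avg}\hat a_i-\bar a\|$ are at most $2\mu^2\operatorname{avg}\|a_i-\bar a\|^2+48\theta/\mu$.*

**Contraction at one scale.** After one call to $\mathrm{Sync}$, the offset is of the order of the spread, and not of its square root. This is what makes the asymptotic error optimal.

**Lemma 3.** *There is an absolute constant $C_1\ge C_0$, independent of $\mu$, with the following property. Let $\|c\|+R\le DR$, $V=V_R(z;c)$, $c^+=c+M_R(z;c)$ and $z^+=\mathrm{Sync}_R(z)$. Then*

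$$
V_{R/2}(z^+;c^+)\le C_1(\mu^2V+V^2+\theta/\mu),\qquad\|M_{R/2}(z^+;c^+)\|\le C_1R(V+\theta/\mu).
$$

We now fix

$$
\mu=(32C_1)^{-1/2},\qquad C_2=C_1/\mu,\qquad\gamma=\mu^2/16000,\qquad\theta_0=\gamma/(7C_2).
$$

For $V\le\mu^2$, Lemma 3 gives

$$
V_{R/2}(z^+;c^+)\le V/16+C_2\theta,\qquad\|M_{R/2}(z^+;c^+)\|\le C_2R(V+\theta).\tag{6}
$$

**Agreement across scales.** Let $\chi(t)=\min\{t,t^2/G\}$. This function is nondecreasing and 2-Lipschitz.

**Lemma 4.** *There is an absolute constant $C_3\ge1$ with the following property. Let $\theta\le\theta_0$ and $\|a_\circ\|\le R_0$. Let $\mathcal G\subseteq\mathcal H$ satisfy $|\mathcal H\setminus\mathcal G|\le3C_2\theta n_h$, and suppose that*

$$
\beta:=\frac1{n_h}\Big\|\sum_{i\in\mathcal G}(a_i-a_\circ)\Big\|+\frac1{n_h}\sum_{i\in\mathcal G}\chi(\|a_i-a_\circ\|)\le\gamma R_0 .
$$

*Then, after steps 3–5 of Algorithm 1, there is a point $c$ with*

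$$
\|c-a_\circ\|\le C_3(\beta+\theta G),\qquad V_r(z^N;c)\le3C_2\theta .
$$

*The point $c$ is determined by $a_\circ$, $\mathcal G$ and the execution of these steps.*

The vectors $a_i$ with $i\notin\mathcal G$ are arbitrary. The fraction of exceptions has the same bound before and after the lemma, so exceptions do not accumulate over iterations.

### B.2. Proof of Theorem 1

Each call to $\mathrm{Sync}$ takes $\mathcal O(\ell\log(dD))$ rounds, and $N=\mathcal O(\Lambda)$. Hence $N_c=\mathcal O(\ell\Lambda^2)$. The algorithm uses $(T-1)(B+N_c)\le K$ rounds, and $T\le K$. For the analysis only, we let it run one more iteration. The parameters satisfy

$$
R_0\ge8C_3K\eta\Gamma/\gamma,\qquad G\le\eta\Gamma/4,\qquad\Gamma^2\ge16L\Delta,\qquad Lnr\le L\theta G\le\sqrt\theta\,s .
$$

**Step 1: a common trajectory.** We construct points $c^t$, depending only on the history before iteration $t$, such that

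$$
V_r(x^t;c^t)\le3C_2\theta,\qquad\|c^t\|\le8C_3t\eta\Gamma .
$$

Start with $c^0=0$. Given $c^t$, let $\mathcal G_t=\{i\in\mathcal H:\|x_i^t-c^t\|\le r\}$. This set omits at most $3C_2\theta n_h$ honest clients.

Put $a_\circ=c^t-\eta\operatorname{clip}_\Gamma(\nabla f(c^t))$, so that $\|a_\circ\|\le R_0$. For $i\in\mathcal G_t$ we have $\|a_i-a_\circ\|\le3\eta\Gamma$, so $\beta\le6\eta\Gamma\le\gamma R_0$. Lemma 4 supplies the next point, which satisfies

$$
c^{t+1}=a_\circ+\eta e^t,\qquad\eta\|e^t\|\le C_3(\beta+\theta G)\le7C_3\eta\Gamma .\tag{7}
$$

This closes the induction.

If $\theta>\rho\delta$, then $3C_2\theta n_h\le3C_2\theta_0<1$, so $\mathcal G_t=\mathcal H$. In all cases, $|\mathcal H\setminus\mathcal G_t|\le C\rho\delta n_h$ with $C=3C_2$.

**Step 2: the error of one iteration.** Let $\mathbb E_t$ denote expectation given the history before iteration $t$. Suppose that $\|\nabla f(c^t)\|\le\Gamma/2$, and put $v_i=g_i-\nabla f(c^t)$.

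Clipping does not increase the distance from $g_i$ to $\nabla f(c^t)$. It moves $g_i$ by at most $\|v_i\|$, and it acts only if $\|v_i\|>\Gamma/2$. In that case $\chi(\eta\|v_i\|)=\eta\|v_i\|$. Consequently,

$$
\beta\le3r+\frac\eta{n_h}\Big\|\sum_{i\in\mathcal G_t}v_i\Big\|+2Z,\qquad Z:=\frac1{n_h}\sum_{i\in\mathcal G_t}\chi(\eta\|v_i\|).
$$

For $i\in\mathcal G_t$, the vector $\mathbb E_tv_i$ is within $Lr$ of $\nabla f_i(c^t)-\nabla f(c^t)$. The latter vectors sum to zero over $\mathcal H$. Assumption 4 and Cauchy–Schwarz on $\mathcal H\setminus\mathcal G_t$ give

$$
\frac1{n_h}\Big\|\sum_{i\in\mathcal G_t}\mathbb E_tv_i\Big\|\le\sqrt{3C_2\theta}\,\zeta+Lr,\qquad\frac1{n_h}\sum_{i\in\mathcal G_t}\mathbb E_t\|v_i\|^2\le5s^2 .
$$

Thus $\mathbb E_tZ\le5\eta^2s^2/G=5\eta s\sqrt\theta$. By independence, $\frac1{n_h}\sum_{\mathcal G_t}v_i$ has conditional variance at most $\sigma^2/(n_hB)$. Since $\chi$ is 2-Lipschitz, $Z$ has conditional variance at most $4\eta^2\sigma^2/(n_hB)$. From (7),

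$$
\mathbb E_t\|e^t\|^2\le\varepsilon_0:=\mathcal O\Big(\theta s^2+\frac{\sigma^2}{n_hB}\Big).\tag{8}
$$

**Step 3: descent.** Let $t_*$ be the first $t$ with $\|\nabla f(c^t)\|>\Gamma/2$. For $t<T$, let $X_t=\|e^t\|^2\mathbf 1\{t<t_*\}$. For $t<t_*$, smoothness and $\eta L\le1$ give

$$
f(c^{t+1})\le f(c^t)-\frac\eta2\|\nabla f(c^t)\|^2+\frac\eta2X_t .\tag{9}
$$

Summing and using (8), we obtain

$$
\mathbb E\sum_{t<\min\{T,t_*\}}\|\nabla f(c^t)\|^2\le\frac{2\Delta}\eta+T\varepsilon_0 .\tag{10}
$$

**Step 4: large gradients are rare.** If $t_*<T$, then (9) and $\|\nabla f\|^2\le2L(f-\inf f)$ give $\Gamma^2/4<2L\Delta+\eta L\sum_tX_t$. Hence $\sum_tX_t\ge2A$, where $A=49C_3^2\Gamma^2$.

By (7), each $X_t$ is at most $A$. On this event, therefore,

$$
2\sum_{t<t'}X_tX_{t'}\ge\Big(\sum_tX_t\Big)\Big(\sum_tX_t-A\Big)\ge2A^2 .
$$

By (8), the left side has expectation at most $T^2\varepsilon_0^2$. So $\Pr[t_*<T]\le T^2\varepsilon_0^2/\Gamma^4$.

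Step 1 shows that $\|\nabla f(c^t)\|\le\sqrt{2L\Delta}+L\|c^t\|\le T\Gamma$ always holds. The event $\{t_*<T\}$ thus adds at most $T^4\varepsilon_0^2/\Gamma^2\lesssim\varepsilon_0$ to the expected average squared gradient, because $\varepsilon_0\lesssim s^2$. With (10),

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(c^t)\|^2\lesssim\frac{L\Delta(B+N_c)}K+\theta\zeta^2+\Big(\theta+\frac1n\Big)\frac{\sigma^2}B .\tag{11}
$$

Substitute $B$, and use $\theta\le\rho\delta+1/n$ and $\theta\zeta^2\le\rho\delta\zeta^2+L\Delta/K$. The right side of (11), which also dominates $\theta s^2$, takes the form stated for $\varepsilon_K$. Finally, $L^2\|x_i^t-c^t\|^2\le\theta s^2/n^2$ for $i\in\mathcal G_t$. Both conclusions follow. $\square$

**Proof of Corollary 1.** The Byzantine term is $\mathcal O(\rho\delta\zeta^2+L\Delta\sigma^2/(\zeta^2K))$ by the AM–GM inequality. Both terms of order $1/K$ are $\mathcal O(1/\sqrt{n_hK})$ once $K\ge n_h\ell^2\Lambda^4$. Proposition 1 then gives the three rows of Table 1. $\square$

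### B.3. Proof of the Supporting Lemmas

#### B.3.1. Proof of Lemma 2

For the analysis, give each Byzantine member of $\mathcal U$ the input $\bar a$ and a fictitious state that follows (1) exactly. On each edge of $\mathcal U$ with a Byzantine endpoint, define a fictitious dual variable that follows (1) with the honest and fictitious values of $\tilde u$. Together with the actual dual variables between honest clients, these form a flow $y^t$.

The sum that an honest client actually uses in (1) is $(\operatorname{div}y^t)_i+e_i^t$, where $\|e_i^t\|\le\frac{4\rho}\mu\sum_{j\in\mathcal B}w_{ij}$. Set $e_i^t=0$ for fictitious clients, and write $\|e\|_1=\sum_i\|e_i\|$. By symmetry of the weights,

$$
\|e^t\|_1\le4\rho\delta n/\mu\le E:=8\theta n_h/\mu .
$$

Let $v_i=a_i-\bar a$, which vanishes outside $\mathcal H$. Assumption 1, applied to $v/2$, gives a flow $y^*$ with $\|y^*_{ij}\|\le2\rho/\mu$ and $\|y^*\|\le\ell\|v\|$. Its residual $v'=v-\operatorname{div}y^*$ satisfies $\|v'\|\le\mu\|v\|$.

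Put $X^t=u^t-\bar a$ and $Y^t=y^t-y^*$, so that $\|X_i^t\|\le3$. The primal update reads

$$
\ell(X^{t+1}-X^t)=-X^{t+1}+v'-\operatorname{div}Y^t-e^t-\nu^t .\tag{12}
$$

Here $\nu_i^t$ is a nonnegative multiple of $u_i^{t+1}$, and it vanishes unless $\|u_i^{t+1}\|=2$. Since $\|\bar a\|\le1$, we have $\langle\nu_i^t,X_i^{t+1}\rangle\ge\|\nu_i^t\|$.

The adjoint of $\operatorname{div}$ is $(\nabla X)_{ij}=X_i-X_j$, and $\|\nabla X\|^2\le2\|X\|^2$. Hence the quadratic form

$$
\mathcal E(X,Y)=\frac\ell2\|X\|^2+\frac1\ell\|Y\|^2-\langle\nabla X,Y\rangle
$$

is nonnegative. Writing $\mathcal E_t=\mathcal E(X^t,Y^t)$, we have $\mathcal E_0\le3\ell\|v\|^2$.

The dual update is a projection onto a convex set that contains $y^*$. Therefore

$$
\frac2\ell\langle Y^{t+1}-Y^t,Y^{t+1}\rangle\le\langle\nabla(2X^{t+1}-X^t),Y^{t+1}\rangle .
$$

Add this to the inner product of (12) with $X^{t+1}$. The result is

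$$
\mathcal E_{t+1}-\mathcal E_t+\mathcal E(X^{t+1}-X^t,Y^{t+1}-Y^t)+\|X^{t+1}\|^2+\|\nu^t\|_1\le\langle v',X^{t+1}\rangle+3E .
$$

Drop the third term, use $\langle v',X\rangle\le\frac12\|v'\|^2+\frac12\|X\|^2$, and average over $t<J$. This gives

$$
\frac1J\sum_{t<J}\Big(\frac12\|X^{t+1}\|^2+\|\nu^t\|_1\Big)\le\mu^2\|v\|^2+3E .\tag{13}
$$

Jensen's inequality now yields the first claim.

For the second claim, let $S^t=\sum_{i\in\mathcal U}X_i^t$, so that $S^0=0$. Summing (12) over $\mathcal U$ gives

$$
(\ell+1)\|S^{t+1}\|\le\ell\|S^t\|+E+\|\nu^t\|_1 .
$$

By (13), $\frac1J\sum_{t<J}\|S^{t+1}\|\le\mu^2\|v\|^2+4E$. Removing the fictitious clients changes each sum by at most $3\delta n\le E$. Dividing by $n_h$ completes the proof. $\square$

#### B.3.2. Proof of Lemma 3

Rescale so that $R=1$, and put $Q=\mu^2V+V^2+\theta/\mu$. Note that $\|c^+-c\|^2\le V\le1$, so $\|c^+\|\le D$.

**The reference points.** The vectors $z_i'=c+\operatorname{clip}_1(z_i-c)$ have mean $c^+$ and variance at most $V$. They satisfy $\|\phi(z_i)-\phi(z_i')\|\le2\omega(z_i-c)^2$. Applying Lemma 1(b) at $c^+$ gives

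$$
\|\operatorname{avg}\phi(z_i)-\phi(c^+)\|_\diamond\le4V .
$$

By Lemma 1(a), the vectors $\phi(z_i)$ have variance at most $4V$. Lemma 2 and Lemma 1(c) then give $V':=V_1(m;c^+)\lesssim Q$.

**The residuals.** Let $a_i=\operatorname{clip}_1(z_i-m_i)$, and write

$$
z_i-m_i=(z_i-c)-(c^+-c)-(m_i-c^+).
$$

Then $\operatorname{avg}\|a_i\|^2\le3(2V+V')$. If all three terms have norm at most $1/3$, then

$$
a_i=\operatorname{clip}_1(z_i-c)-(c^+-c)-\operatorname{clip}_1(m_i-c^+).
$$

For the other clients, the two sides differ by at most $4$. These clients form a fraction at most $9(2V+V')$. On averaging, the first two terms on the right cancel, so

$$
\|\bar a+M_1(m;c^+)\|\le36(2V+V').\tag{14}
$$

Since $\|M_1(m;c^+)\|^2\le V'\le1$, it follows that $\|\bar a\|^2\lesssim Q$. For $\hat a=\mathrm{Mix}(a)$, Lemma 2 now gives

$$
\operatorname{avg}\|\hat a_i\|^2\lesssim Q,\qquad\|\operatorname{avg}\hat a_i-\bar a\|\lesssim Q .\tag{15}
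$$

**The output.** We have $z_i^+-c^+=(m_i-c^+)+\hat a_i$. Hence $V_{1/2}(z^+;c^+)\le8(V'+\operatorname{avg}\|\hat a_i\|^2)\lesssim Q$.

If both summands have norm at most $1/4$, then

$$
\operatorname{clip}_{1/2}(z_i^+-c^+)=\operatorname{clip}_1(m_i-c^+)+\hat a_i .
$$

For the other clients, which form a fraction $\mathcal O(Q)$, the two sides differ by at most $4$. By (14) and (15), $\|M_{1/2}(z^+;c^+)\|\lesssim V+Q\lesssim V+\theta/\mu$. $\square$

#### B.3.3. Proof of Lemma 4

For $R\ge G$, we have $\omega(v/R)^2\le\chi(\|v\|)/R$ and $\|\operatorname{clip}_R(v)-v\|\le\chi(\|v\|)$. Hence, for $k\le k_*$,

$$
\max\big\{V_{R_k}(a;a_\circ),\ \|M_{R_k}(a;a_\circ)\|/R_k\big\}\le\beta/R_k+3C_2\theta .\tag{16}
$$

Let $k_1$ be the largest $k\le k_*$ with $\beta\le\gamma R_k$. Define the centers

$$
c_{k+1}=\begin{cases}a_\circ+M_{R_k}(\tilde z^k;a_\circ),&k\le k_1,\\ c_k+M_{R_k}(\tilde z^k;c_k),&k>k_1.\end{cases}
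$$

All centers have norm at most $3R_0$, so the range condition of Lemma 3 holds throughout. We will take $c=c_N$.

**Scales $k\le k_1$.** Put $v_k=2\beta/R_k+7C_2\theta\le3\gamma$. We show by induction that

$$
V_{R_k}(z^k;a_\circ)\le\beta/R_k+4C_2\theta .\tag{17}
$$

The case $k=0$ follows from (16). Assume (17), and let $\omega_i=\omega((a_i-a_\circ)/R_k)$ and $\omega_i'=\omega((z_i^k-a_\circ)/R_k)$. Then $\operatorname{avg}(\omega_i^2+\omega_i'^2)\le v_k$. The point $\tilde z_i^k$ lies on the segment from $z_i^k$ to $a_i$, so $V_{R_k}(\tilde z^k;a_\circ)\le v_k$.

If $\tilde z_i^k\ne a_i$, then $\omega_i+\omega_i'\ge\mu/2$. In that case,

$$
\|\operatorname{clip}_{R_k}(\tilde z_i^k-a_\circ)-\operatorname{clip}_{R_k}(a_i-a_\circ)\|\le2R_k(\omega_i+\omega_i')\le\frac{8R_k}\mu(\omega_i^2+\omega_i'^2).
$$

Combining these bounds with (16) and (6), we obtain

$$
\|c_{k+1}-a_\circ\|\le9R_kv_k/\mu,\qquad V_{R_{k+1}}(z^{k+1};c_{k+1})\le v_k/16+C_2\theta .\tag{18}
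$$

Since $v_k\le3\gamma\le\mu^2/5184$, it follows that

$$
V_{R_{k+1}}(z^{k+1};a_\circ)\le\frac{v_k}8+2C_2\theta+\frac{648v_k^2}{\mu^2}\le\frac{v_k}4+2C_2\theta .
$$

This proves (17) for $k+1$.

**Scales $k>k_1$.** Let $V_k=V_{R_k}(z^k;c_k)$ and $v=v_{k_1}$. By (18), $V_{k_1+1}\le v\le\mu^2/4$.

If $V_k\le\mu^2/4$, then $V_{R_k}(\tilde z^k;c_k)\le(\sqrt{V_k}+\mu/2)^2\le\mu^2$, and (6) gives $V_{k+1}\le\mu^2/4$. So this bound holds at every later scale.

For $k>k_*$ we have $\tilde z^k=z^k$, and therefore $V_{k+1}\le V_k/16+C_2\theta$. By the choice of $N$, $V_N\le\theta+2C_2\theta\le3C_2\theta$.

**Location of $c_N$.** If $k_1<k_*$, then $\beta>\gamma R_{k_1}/2$. Hence $\|c_N-a_\circ\|\le2R_{k_1}\le4\beta/\gamma$.

If $k_1=k_*$, the last recursion and $v\ge7C_2\theta$ show that every call to $\mathrm{Sync}$ with $k\ge k_*$ has input spread at most $v$. For $k>k_*$, the second bound in (6), applied to the preceding call, gives

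$$
\|c_{k+1}-c_k\|=\|M_{R_k}(z^k;c_k)\|\le2C_2R_{k-1}v .
$$

Summing and using (18), we obtain $\|c_N-a_\circ\|\le(9/\mu+4C_2)Gv$. Since $Gv=2\beta+7C_2\theta G$, the lemma follows. $\square$

## C. Proof of Corollary 2 and Theorem 2

### C.1. Proof of Corollary 2

Let $\xi=1/(12C_0)$, $A=6C_0$ and $J'=\lceil p^{-1}\ln(4A/\xi^2)\rceil$. Choose the absolute constant $c'$ so that $J'c'p\le\xi$.

Suppose that the honest clients hold vectors $z_i$, and that all clients outside a set $S$ of fraction $\pi\le\xi/2$ are within distance $r'\ge r$ of $c^t$. Initially this holds for $z=x^t$ and $r'=r$, because $3C_2\theta_0\le\xi/2$.

Put $R=r'/\xi$. Each client starts from $u_i=\phi(z_i/R)$ and repeats

$$
u_i\leftarrow\frac12u_i+\frac12\sum_jw_{ij}\operatorname{clip}_1(u_{j\to i})
$$

$J'$ times. It then replaces $z_i$ by $R\cdot\mathrm{Dec}(u_i)$.

Let $P=(I-\mathcal L/2)^{J'}$, where $\mathcal L$ is the Laplacian on $\mathcal H$. At each client, one step differs from multiplication by the stochastic matrix $I-\mathcal L/2$ by at most $c'p$. By Lemma 1(a),

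$$
\|u_i-\phi(c^t/R)\|\le3\xi+2(P\mathbf 1_S)_i .
$$

If $(P\mathbf 1_S)_i\le\xi$, then Lemma 1(c) and $\theta\le\xi$ place the new $z_i$ within $R/2=Ar'$ of $c^t$. By Chebyshev's inequality, the other clients form a fraction at most $4e^{-pJ'}\pi/\xi^2\le\pi/A$.

After $\lceil\log_An\rceil$ repetitions no exception remains, and every honest client is within $Anr$ of $c^t$. Since $(Lnr)^2\le\theta s^2$, the claim follows from (11). Each repetition takes $\mathcal O(\Lambda/p)$ rounds. $\square$

### C.2. Proof of Theorem 2

We use the cut argument of Dolev (1982), with the sizes chosen to match the gap.

**The network.** Let $n_B=\delta n$ and $n_S=\lfloor n_B/(12p)\rfloor$. Then $n_B\le n_S\le n/12$ and $n_S\ge\delta n/(24p)$. Split the clients into two gateways $B_+,B_-$ of size $n_B$, a group $S$ of size $n_S$, and a group $A$ of size $n_A\ge3n/4$.

Join each gateway client to each client of $S$ with weight $1/(4n_S)$, and to each client of $A$ with weight $1/(4n_A)$. Spread the rest of each row uniformly over the client's own group.

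Let $\mathcal U$ consist of $S$, $A$ and one or both gateways. A vector that is supported on one group and sums to zero is an eigenvector of $\mathcal L$, with eigenvalue at least $3/4$. For a vector that is constant on each group, put

$$
\Sigma=\sum_{B_\pm\subset\mathcal U}\big[(u_S-u_{B_\pm})^2+(u_A-u_{B_\pm})^2\big].
$$

Then $\langle u,\mathcal Lu\rangle=n_B\Sigma/4$, while $\sum_{i\in\mathcal U}(u_i-u_A)^2\le3n_S\Sigma$. So $\mathcal U$ has gap at least $n_B/(12n_S)\ge p$.

**The instances.** Let $(X,Y)$ be $(S,A)$ or $(A,S)$, and let $\pi=|X|/n_h$. In instance $\pm$, the attackers are $B_\mp$. The clients in $X$ have loss $\frac L2x^2\pm\zeta x/\sqrt\pi$ on $\mathbb R$, and all other honest clients have loss $\frac L2x^2$. Assumptions 2–4 hold, and $\nabla f(x)=Lx\pm\sqrt\pi\,\zeta$.

**Indistinguishability.** Run the algorithm on an auxiliary system with one copy each of $Y$, $B_+$ and $B_-$, and two copies $X_+,X_-$ of $X$. The copy $X_\pm$ has the losses of instance $\pm$. It communicates with $B_\pm$ and receives zeros in place of the messages of $B_\mp$.

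In instance $\pm$, let the attackers send zeros to $X$, simulate $X_\mp$ internally, and behave toward $Y$ as in the auxiliary system. Both executions are then restrictions of the auxiliary execution. In particular, each client of $Y$ has the same output in both instances. The two squared gradients at that output sum to at least $2\pi\zeta^2$.

If $2m<|Y|$, some client of $Y$ is discarded in neither instance. So the two values of $\mathrm{err}_m$ sum to at least $2\pi\zeta^2$, and one of the instances has $\mathbb E\,\mathrm{err}_m\ge\pi\zeta^2$. Taking $X=S$ and $m=n/3$ proves part 1. Taking $X=A$ and $m<n_S/2$ proves part 2. $\square$
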